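\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hmargin=3cm,vmargin=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\title{Log-Scale Shrinkage Priors for Dense-Plus-Sparse Normal Means:\\
A Sharp Threshold at Four Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-scale shrinkage priors move between ridge regression and sparse estimation by learning one scale parameter. We ask whether they can do both jobs on the same data. We consider $n$ normal means that are the sum of a dense $N(0,v)$ component and a fixed $s$-sparse vector, and measure the excess squared-error risk over an oracle that knows $v$ and the sparse vector.

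For the adaptive log-$t$ prior with $\alpha$ degrees of freedom and truncated half-Cauchy hyperpriors, we prove that the worst-case excess risk of the posterior mean is $(2+o(1))\max(1,\alpha/4)\,s\log(n/s)/(1+v)$. This holds for each fixed $v>0$ when $s\to\infty$ and $n/s$ exceeds every power of $\log n$. The procedure, which uses neither $s$ nor $v$, is therefore asymptotically minimax if and only if $\alpha\le4$, and for $\alpha>4$ no hyperprior improves the constant. In contrast, if the log local scales are drawn independently from a log-concave law, as for the horseshoe, lasso and beta prime priors, the worst-case excess risk is at least of order $s(n/s)^{1/5}$, whatever hyperprior is placed on that law. The upper bound follows from an oracle inequality that also covers approximately sparse vectors and $v=0$. For regression with an arbitrary design we give a similar bound, with an extra term logarithmic in the effect sizes, on the cumulative Kullback--Leibler risk and on the excess squared error integrated over the signal-to-noise ratio.
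\end{abstract}

\section{Introduction}

In the multiple means problem we estimate $\beta=(\beta_1,\ldots,\beta_n)$ under squared-error loss from independent observations
\begin{equation}\label{eq:model}
y_j\mid\beta_j\sim N(\beta_j,1),\qquad j=1,\ldots,n.
\end{equation}
Global-local shrinkage priors \citep{PS10}, of which the horseshoe \citep{CPS10} is the best known, take $\beta_j\sim N(0,\tau^2\lambda_j^2)$ with one global scale $\tau$ and independent local scales $\lambda_j$. They were designed for sparse $\beta$. When $\beta$ resembles a normal sample, ridge regression is the right procedure instead. Many applications have both features: a genetic trait may be influenced by a few large effects on top of a great many small ones. A default prior should then have two properties:
\begin{itemize}
\item {\em Ridge efficiency:} on a normal background it should do essentially as well as optimally tuned ridge regression.
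\item {\em Sparse efficiency:} each of $s$ exceptional effects, however large, should add no more than the minimax cost, which is of order $\log(n/s)$.
\end{itemize}

\citet{SM18} proposed log-scale priors as a bridge between the dense and sparse regimes. They give $\log\lambda_j$ a distribution with a scale parameter $\psi$, and learn $\psi$ from the data. They observed that the standard priors are all log-concave in $\log\lambda_j$, and introduced the log-$t$ prior, which is not. In their simulations the adaptive log-$t$ prior did well at every level of sparsity and signal strength considered. They gave no bound on its squared-error risk, and listed the study of polynomial tails in $\log\lambda_j$, and of the prior on $\psi$, as open problems.

The existing risk theory for global-local priors concentrates on sparse $\beta$. The horseshoe attains the minimax rate when $\tau$ is tuned to the sparsity \citep{vdP14}. Horseshoe-type priors so tuned attain the exact constant \citep{GC17}, and \citet{Han26} compares higher-order terms. Adaptation through a prior on $\tau$ was studied by \citet{vdP17}, and \citet{Song20} showed that the tail index of the prior on $\beta_j$ governs the constant in the contraction rate. Adaptive thresholding was analysed by \citet{JS04} and, with sharp constants, by \citet{ABDJ06}.

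Dense-plus-sparse signals are usually handled by building both components into the method. Examples are limited translation rules \citep{EM72}, Bayesian sparse linear mixed models \citep{ZCS13} and the lava estimator \citep{CHL17}. In (\ref{eq:model}) a normal background acts as extra noise, so sparse estimation with a separate parameter for the error variance is also closely related; see \citet{Pre26} for recent Bayesian results. Alternatively, one can estimate the whole distribution of the means nonparametrically \citep{JZ09,IK26}. These works do not tell us whether a one-component global-local prior can have both properties above, or which priors do.

\subsection{Our Contribution}

We show that the answer is decided by the tail of the prior on $\log\lambda_j$. Suppose that the dense component is normal with fixed variance $v>0$, that $s\to\infty$, and that $n/s$ exceeds every power of $\log n$. The ratio of the worst-case excess risk of the posterior mean to the minimax excess risk is then as follows.
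\begin{center}
\begin{tabular}{lll}
\hline
Law of $\log\lambda_j$ & Hyperprior & Ratio to minimax\\
\hline
$t_\alpha$, $\alpha\le4$ & truncated half-Cauchy & $1+o(1)$\\
$t_\alpha$, $\alpha>4$ & truncated half-Cauchy & $\alpha/4+o(1)$\\
$t_\alpha$, $\alpha>4$ & any & at least $\alpha/4-o(1)$\\
log-concave & any & at least $c\,(n/s)^{1/5}/\log(n/s)$\\
\hline
\end{tabular}
\end{center}
Thus the adaptive log-$t$ prior achieves something that no learning of the scale or shape of a log-concave law can achieve. The value $\alpha=7$ used by \citet{SM18} loses a factor of $7/4$, and any $\alpha\le4$ removes this loss.

The upper bounds come from an oracle inequality for the fully Bayes posterior mean, with leading constant arbitrarily close to one and no bound on the size of the effects (Theorems~\ref{thm:oracle} and~\ref{thm:exact}). The lower bounds come from an identity showing that ridge efficiency forces the posterior local scales to be nearly equal (Theorem~\ref{thm:lower}). Theorem~\ref{thm:design} gives a cumulative version of the upper bound for arbitrary regression designs.

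\section{Log-Scale Priors and Dense-Plus-Sparse Signals}

\subsection{The adaptive log-$t$ prior}

We absorb the global scale into $\xi_j=\log(\tau\lambda_j)$. The log-$t$ hierarchy is
\begin{equation}\label{eq:prior}
\beta_j\mid\xi_j\sim N(0,e^{2\xi_j}),\qquad \xi_j=\log\tau+\psi T_j,
\end{equation}
where the $T_j$ are independent Student-$t$ variables with $\alpha>0$ degrees of freedom. By the {\em adaptive log-$t$ prior} we mean (\ref{eq:prior}) with independent standard half-Cauchy priors on $\tau$ and $\psi$, restricted to
\begin{equation}\label{eq:range}
\Theta=\{\theta=(\tau,\psi):\ n^{-1}\le\tau\le n,\ \ n^{-1-1/\alpha}\le\psi\le\log n\}.
\end{equation}
This differs from the hierarchy of \citet{SM18} only in the truncation: they require $\tau\le1$ and leave $\psi$ unrestricted.

\subsection{Regret}

To assess an estimator we suppose that the true coefficients are
\begin{equation}\label{eq:truth}
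\beta_j=\mu_j+u_j,\qquad u_j\sim N(0,v)\ \text{independently},
\end{equation}
where $\mu\in\mathbb R^n$ and $v\ge0$ are unknown. The case $v=0$ is the usual setting of a fixed mean vector. Put $\sigma^2=1+v$. An oracle who knows $\mu$ and $v$ uses the ridge estimator $\beta^*=y-(y-\mu)/\sigma^2$, whose risk is $nv/\sigma^2$. The excess risk, or {\em regret}, of $\hat\beta$ is
\[
\Reg(\mu,v)=\E\|\hat\beta-\beta\|^2-\frac{nv}{1+v}=\E\|\hat\beta-\beta^*\|^2 .
\]

Write $\nu=\mu/\sigma$ and $x=y/\sigma$, so that $x=\nu+Z$ with $Z\sim N(0,I_n)$. Then $\sigma^2\Reg$ is the risk of $x+\sigma(\hat\beta-y)$ as an estimator of $\nu$. The minimax risk for an $s$-sparse mean in unit noise is $(2+o(1))s\log(n/s)$ as $s\to\infty$ and $s/n\to0$ \citep{DJHS92}. Hence, even when $v$ is known,
\begin{equation}\label{eq:minimax}
\inf_{\hat\beta}\ \sup_{\|\mu\|_0\le s}\Reg(\mu,v)=(2+o(1))\,\frac{s\log(n/s)}{1+v}.
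\end{equation}

\section{Discussion and Theoretical Results}

\subsection{An Oracle Inequality}

For small $\psi$ the log-$t$ prior departs from a normal prior in two ways. Its tails send a fraction of order $\psi^\alpha$ of the coefficients to large values. This acts like the slab of a spike-and-slab prior, and creates a threshold $t$ with $e^{-t^2/2}\approx\psi^\alpha$. Its centre gives the observations an excess kurtosis of order $v^2\psi^2$, which costs about $nv^4\psi^4$ in log-likelihood on normal data. This suggests defining
\[
Q(t)=\sum_{j=1}^n\min(\nu_j^2,t^2),\qquad
\pen(t)=n\big(e^{-t^2/2}+v^4e^{-2t^2/\alpha}\big),
\]
and $R(\mu,v)=\inf_{t\ge0}\{Q(t)+\pen(t)\}$.

\begin{theorem}\label{thm:oracle}
Fix $\alpha>0$, $\bar v<\infty$ and $\gamma>0$. There are constants $K$ and $C$ such that, for all sufficiently large $n$, the posterior mean under the adaptive log-$t$ prior satisfies
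\[
(1+v)\,\Reg(\mu,v)\le(1+\gamma)\,R(\mu,v)+C\log n
\]
for every $v\in[0,\bar v]$ and every $\mu\in\mathbb R^n$ with $R(\mu,v)\le n/(\log n)^K$.
\end{theorem}

When $\alpha\le4$ or $v=0$, the kurtosis term in $\pen(t)$ is at most a constant multiple of the first term. Otherwise it dominates, and forces a higher threshold. The next theorem shows that this effect is real and determines the constant. Put $c_\alpha=\max(1,\alpha/4)$.

\begin{theorem}\label{thm:exact}
Let $s\to\infty$ with $\log(n/s)/\log\log n\to\infty$. For each fixed $v>0$, the posterior mean under the adaptive log-$t$ prior satisfies
\[
\sup_{\|\mu\|_0\le s}\Reg(\mu,v)=(2c_\alpha+o(1))\,\frac{s\log(n/s)}{1+v}.
\]
For $v=0$ the same formula holds with $c_\alpha$ replaced by $1$.
\end{theorem}

A purely sparse benchmark therefore cannot distinguish between values of $\alpha$ at first order. The difference appears only in the presence of a dense background.

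Theorem~\ref{thm:oracle} also covers approximate sparsity. Let $\alpha\le4$ or $v=0$, and suppose that $\sum_j|\nu_j|^q\le nr^q$ with $0<q<2$. Taking $t^2=2\log r^{-q}$ gives $R\le nr^q(t^{2-q}+C)$. If $\log(1/r)/\log\log n\to\infty$ and $nr^qt^{-q}\to\infty$, we obtain $(1+v)\Reg\le(1+o(1))\,nr^qt^{2-q}$. This is the exact asymptotic minimax risk over the $\ell_q$ ball \citep{DJ94}.

\subsection{Comparison with Standard Shrinkage Priors}

We now allow a much more general hierarchy. A distribution $G$ on $\mathbb R$ is drawn from a hyperprior on a class $\mathcal G$. Given $G$, the $\xi_j$ are independent with law $G$, and $\beta_j\mid\xi_j\sim N(0,e^{2\xi_j})$.

\begin{theorem}\label{thm:lower}
Fix $v>0$ and let $1\le s=o(n)$. The following bounds hold for the posterior mean under every hyperprior on $\mathcal G$, even one that depends on $n$, $s$ and $v$.
\begin{enumerate}
\item Let $\mathcal G$ be the class of all log-concave laws, including point masses, or the location-scale family of a fixed bounded unimodal density with exponentially decaying tails. Then there is $c>0$ such that, for large $n$,
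\[
\sup_{\|\mu\|_0\le s}\Reg(\mu,v)\ge c\,s\,(n/s)^{1/5}.
\]
\item Let $\mathcal G$ be the location-scale family of a fixed bounded unimodal density $f$ with $\int_{|\xi|>u}f=O(u^{-\alpha})$. Then
\[
\sup_{\|\mu\|_0\le s}\Reg(\mu,v)\ge\Big(\frac\alpha2-o(1)\Big)\frac{s\log(n/s)}{1+v}.
\]
\end{enumerate}
\end{theorem}

Part 1 covers ridge regression and the priors that \citet{SM18} showed to be log-concave in $\xi_j$. These include the Bayesian lasso, horseshoe, horseshoe+, beta prime and inverse gamma-gamma priors, with arbitrary hyperpriors on their scale and shape parameters. For all of them a single effect of size of order $n^{1/10}$ causes regret of order at least $n^{1/5}$. For the adaptive log-$t$ prior, a single effect of any size causes regret $O(\log n)$. The exponent $1/5$ cannot be increased, as we show after the proof.

\subsection{Kullback--Leibler Risk in Regression}

We keep the $n$ coefficients (\ref{eq:truth}), but let the data have any likelihood $p(y\mid\beta)$. Examples are linear and logistic regression with any design and any number of observations. Let $P$ and $M$ be the marginal laws of the data under (\ref{eq:truth}) and under the adaptive log-$t$ prior. Then $\KL(P\|M)$ is the excess log-loss over the oracle, accumulated by predicting the observations one at a time. Divided by the number of observations it is the Ces\`aro risk \citep{CB90}.

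\begin{theorem}\label{thm:design}
Fix $\alpha>0$ and $v>0$. There is a constant $C$ such that, for all large $n$, all $1\le s\le n$, all $\mu$ with $\|\mu\|_0\le s$, and every likelihood,
\[
\KL(P\|M)\le H:=c_\alpha s\log\frac ns+\sum_j\big\{\log(1+|\mu_j|)+(\alpha+1)\log\log(e+|\mu_j|)\big\}+C(s+\log n).
\]
In the linear model $y\sim N(\sqrt r\,X\beta,I)$, let $\hat f_r$ and $f_r^*$ be the posterior means of $X\beta$ under the adaptive log-$t$ prior and under (\ref{eq:truth}). Then, for every matrix $X$,
\[
\int_0^\infty\E\|\hat f_r-f_r^*\|^2\,dr\le2H.
\]
\end{theorem}

The bound depends on neither the design nor the sample size. It is an upper bound only, and it does not control the squared error at a prescribed value of $r$.

\subsection{Estimation of $\psi$}

\citet{SM18} reported that, unless $\tau$ was restricted, $\psi$ collapsed towards zero and the procedure behaved like ridge regression. Their experiments had $s/n\ge0.05$, which is outside our regime. Within our regime, Step~4 of the proof of Theorem~\ref{thm:oracle} shows that the posterior concentrates where
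\[
n(\psi^\alpha+v^4\psi^4)\le(R+\log n)(\log n)^C .
\]
So $\psi$ is small even when the signal is purely sparse, and this does no harm, although $\tau$ may be as large as $n$. Here $\psi^\alpha$ is best read as an inclusion probability. A log-concave law has no such reading, because its tail mass vanishes exponentially in $1/\psi$.

\section{Future Work}

\begin{itemize}
\item Theorem~\ref{thm:exact} leaves open the exact constant when $s$ is bounded, or when $n/s$ is at most a power of $\log n$. It also assumes that the dense component is normal.
\item It would be useful to replace the integral in Theorem~\ref{thm:design} by a bound at each signal-to-noise ratio. The difficulty is that a general design need not identify $\psi$.
\item Our results concern the exact posterior. Whether the Gibbs sampler of \citet{SM18} mixes well at the small values of $\psi$ that it favours is a separate question.
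\end{itemize}

\section*{Appendix I: Proofs}

Let $\phi_U$ be the $N(0,U)$ density and $\phi=\phi_1$. Put
\[
U=\frac{1+e^{2\xi}}{\sigma^2},\qquad W=\frac1U\in(0,\sigma^2],\qquad B=1-W\in[-v,1).
\]
Under the prior, $x_j\mid\xi_j\sim N(0,U_j)$. For any normal scale mixture prior the posterior mean is $\hat\beta_j=y_j(1-w_j/\sigma^2)$, where $w_j=\E[W_j\mid y]$. Therefore
\begin{equation}\label{eq:loss}
\sigma^2\Reg=\sum_j\E(Z_j-x_jw_j)^2 .
\end{equation}
For a given law of $\xi$ and a scalar $x$, define
\[
m(x)=\E\phi_U(x),\qquad F(x)=\frac{m(x)}{\phi(x)}=\E\big[\sqrt{1-B}\,e^{Bx^2/2}\big],
\]
and $w(x)=\E[W\mid x]$, $b(x)=1-w(x)$. We have $(\log m)'=-xw$ and $w'=-x\Var(W\mid x)$. Thus $w$ is non-increasing in $|x|$, and integration gives
\begin{equation}\label{eq:shrink}
x^2w(x)\le2\log\{m(0)/m(x)\}.
\end{equation}
This is a scale mixture analogue of a bound in \citet{JZ09}.

For scalar $\nu$ and $Z\sim N(0,1)$ we have $\E(e^{-\nu^2/2}\cosh(\nu Z)-1)^2=\cosh(\nu^2)-1$. By the Cauchy--Schwarz inequality, every even function $g$ satisfies
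\begin{equation}\label{eq:even}
|\E g(\nu+Z)-\E g(Z)|\le\nu^2e^{\nu^2/2}\,\{\E g(Z)^2\}^{1/2}.
\end{equation}

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:oracle}}. We first locate the posterior of $\theta$, using fractional moments of the likelihood ratio as in \citet{BC91} and \citet{Zhang06}. We then show that in this region the estimator behaves like a thresholding rule.

Assume $\gamma<1/4$, and put
\[
a=\gamma^2,\qquad L=\log n,\qquad \bar R=R+L,\qquad \ell=\log(n/\bar R).
\]
Then $K\log L-1\le\ell\le L$. Constants $c,C$ depend only on $\alpha$ and $\bar v$, while $C_a$ may also depend on $a$. With $a$ fixed we take $K$ large and then $n$ large. We write $o(1)$ for a quantity that can be made arbitrarily small in this way, uniformly in $\mu$, $v$ and $\theta$. In particular $\log L=o(\ell)$.

For $\psi\le1$ put $t_\psi^2=2\alpha\log(1/\psi)$, so that $\pen(t_\psi)=n(\psi^\alpha+v^4\psi^4)$. Raising a smaller $\psi$ to $n^{-1/2-1/\alpha}$ does not increase $Q(t_\psi)$ and adds $O(1)$ to the penalty. So there is $\psi_*\in[n^{-1/2-1/\alpha},1]$ whose threshold $t_*$ satisfies $Q(t_*)+\pen(t_*)\le\bar R$. It follows that $t_*^2\ge2\ell$ and
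\begin{equation}\label{eq:count}
\sum_j\min(\nu_j^2,\ell)\le\bar R .
\end{equation}

\step{Step 1: bounds on the marginal density.}
Let $\eta=\log\tau$. The density of $\xi$ is within constant factors of $\psi^\alpha(\psi+|\xi-\eta|)^{-\alpha-1}$. Define
\[
h(x)=\int\phi_{U(\xi)}(x)\,(1+|\xi|)^{-\alpha-1}d\xi .
\]
Then $c(1+|x|)^{-2}\le h(x)\le C$; for the lower bound, integrate over a unit interval starting at $\log(1+|x|)$. By (\ref{eq:range}), every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:crude}
L^{-C}\psi^\alpha h\le m_\theta\le n^Ch .
\end{equation}

Let $\Delta=\Delta(\theta)=\int(\sqrt{m_\theta}-\sqrt\phi)^2$, and put $k=e^{-U/2}-e^{-1/2}$. We have
\[
\E k=\int\cos x\,(m_\theta-\phi),\qquad
\E k^2=\int\{\cos(\sqrt2x)-2e^{-1/2}\cos x\}(m_\theta-\phi).
\]
Both are $O(\sqrt\Delta)$. As a function of $B$, $k$ satisfies $|k|\ge c|B|$ and $|k-k'(0)B|\le CB^2$, with $k'(0)\neq0$. Hence
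\begin{equation}\label{eq:moments}
|\E B|+\E B^2\le C\sqrt\Delta .
\end{equation}
Comparing the masses that $m_\theta$ and $\phi$ give to $\{|x|>r\}$ yields
\begin{equation}\label{eq:tailmass}
\Prb(U>r^2)\le C(\Delta+e^{-r^2/2}),\qquad r\ge1 .
\end{equation}
Since $\Prb(U>L^2)\ge L^{-C}\psi^\alpha\ge n^{-C}$, it follows that $\psi^\alpha\le L^C\Delta$.

Call $\theta$ {\em good} if $\Delta\le e^{-\ell/2}$. For good $\theta$ we have $\psi<1$. The density of $\xi$ is at most $C/\psi$, so if $v>0$ then $|\xi-\frac12\log v|\ge c\psi$ with probability at least $1/2$. On that event $|B|\ge cv\psi$, and (\ref{eq:moments}) gives $v^4\psi^4\le C\Delta$. Thus
\begin{equation}\label{eq:pen}
\pen(t_\psi)\le L^Cn\Delta\quad\text{and}\quad t_\psi^2\ge\ell/2\qquad\text{for good }\theta .
\end{equation}
By (\ref{eq:moments}) the median $U(\eta)$ of $U$ is $1+o(1)$ for good $\theta$. Hence $\eta\le C$, and $U>1+a$ implies $\xi-\eta\ge a/4$. Splitting the mixture at $U=1+a$ gives
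\begin{equation}\label{eq:split}
m_\theta(x)\le Ce^{-x^2/(2+2a)}+L^C\psi^\alpha h(x)\qquad\text{for good }\theta .
\end{equation}

\step{Step 2: fractional moments.}
For scalar $\nu$ let $A_\theta(\nu)=\int m_\theta(x)^a\phi(x-\nu)^{1-a}dx$. For densities $p,q$, the inequality $p^aq^{1-a}\le2a\sqrt{pq}+(1-2a)q$ gives $\int p^aq^{1-a}\le1-a\int(\sqrt p-\sqrt q)^2$. By the triangle inequality for Hellinger distance,
\begin{equation}\label{eq:affbad}
a^{-1}\log A_\theta(\nu)\le-\Delta/2+\min(\nu^2,2)\qquad\text{for all }\theta .
\end{equation}
We claim that
\begin{equation}\label{eq:affgood}
a^{-1}\log A_\theta(\nu)\le-\Delta-\tfrac12(1-3a)\min(\nu^2,t_\psi^2)\qquad\text{for good }\theta .
\end{equation}

First let $\nu^2\le\ell/4$. Completing the square gives
\[
A_\theta(\nu)=e^{-a(1-a)\nu^2/2}\,\E F^a(Z+(1-a)\nu).
\]
We have $\E F^a(Z)\le1-a\Delta$ and $|F^a-1|\le|\sqrt F-1|$. By (\ref{eq:even}) with $g=F^a-1$, the expectation in the display is at most $1-a\Delta+e^{-\ell/8}\nu^2$. This gives (\ref{eq:affgood}).

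Now let $\nu^2>\ell/4$. By (\ref{eq:split}), subadditivity of $u\mapsto u^a$, and a Gaussian integral,
\[
A_\theta(\nu)\le Ce^{-a(1-2a)\nu^2/2}+L^Ce^{-at_\psi^2/2}.
\]
This gives (\ref{eq:affgood}), because $\min(\nu^2,t_\psi^2)\ge\ell/4$ and $\log L=o(\ell)$.

\step{Step 3: a hyperparameter that fits well.}
Let $J=\{j:|\nu_j|\le L\}$. By (\ref{eq:count}), $|J^c|\le\bar R\le n/2$. Up to a term free of $\theta$, the log marginal likelihood is
\[
\Lambda(\theta)=\sum_{j\in J}\log\frac{m_\theta(x_j)}{\phi(Z_j)}+\sum_{j\notin J}\log\frac{m_\theta(x_j)}{h(x_j)} .
\]
Dividing by $h$ removes the dependence on the sizes of the large effects. In Steps 3 and 4 we work on the event $\max_j|Z_j|\le L/2$, whose complement has probability $O(n^{-4})$.

Let $\psi_0=\psi_*L^{-K_1}$ and $t_0=t_{\psi_0}$, where $K_1=K_1(\alpha,\bar v)>3$ is chosen below. Then $t_0^2=(1+o(1))t_*^2$, so $Q(t_0)\le(1+o(1))\bar R$. Let $E_0=\{|\psi_0T|\le L^{-3}\}$, and define $\tau_0$ by
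\[
\tau_0^2\,\E[e^{2\psi_0T}\mid E_0]=\max(v,1/n).
\]
Then $\theta_0=(\tau_0,\psi_0)\in\Theta$ and $\Prb(E_0^c)\le L^C\psi_0^\alpha$. On $E_0$ we have $|U-1|\le CL^{-3}$. Since $\E\min(\psi_0^2T^2,1)\le CL(\psi_0^2+\psi_0^\alpha)$,
\[
|\E[U-1\mid E_0]|\le1/n,\qquad
\E[(U-1)^2\mid E_0]\le CL(v^2\psi_0^2+\psi_0^\alpha+n^{-2}).
\]
Let $g(x)=\E[\phi_U(x)/\phi(x)\mid E_0]-1$ for $|x|\le2L$, and $g(x)=0$ otherwise. For $|x|\le2L$, on $E_0$,
\[
\phi_U(x)/\phi(x)=1+(U-1)(x^2-1)/2+O\big(L^4(U-1)^2\big).
\]
Hence $|g|\le\omega:=L^C(v^2\psi_0^2+\psi_0^\alpha+1/n)$. As $\pen(t_*)\le\bar R$, we can choose $K_1$ so that
\[
n\omega^2+n\Prb(E_0^c)\le\bar R/L .
\]
The mean $\E g(Z)$ is a difference of two tail probabilities, and is $O(e^{-L^2})$. The function $\nu\mapsto\E g(\nu+Z)$ is even, and its second derivative is at most $2\omega$ in absolute value. So $|\E g(x_j)|\le\omega\nu_j^2+Ce^{-L^2}$.

If $|\nu_j|\le t_0$, then $j\in J$, and the $j$th term of $\Lambda(\theta_0)$ is at least
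\[
\log\Prb(E_0)+g(x_j)-\omega^2-\nu_j^2/2-\nu_jZ_j .
\]
Every other term is at least $-t_0^2/2-C\log L$, by (\ref{eq:crude}). We apply Hoeffding's inequality to $\sum g(x_j)$ and the normal tail bound to $\sum\nu_jZ_j$, both sums being over $|\nu_j|\le t_0$. The deviations are at most $C\omega\sqrt{nL}$ and $C\sqrt{\bar RL}$ with probability $1-O(n^{-4})$. On this event,
\begin{equation}\label{eq:comparator}
2\Lambda(\theta_0)\ge-(1+a)\bar R-C_aL .
\end{equation}

\step{Step 4: location of the posterior.}
The derivatives of the log density of $\xi$ with respect to $\eta$ and $\psi$ are bounded by $C/\psi$. So $\Theta$ can be divided into at most $n^C$ rectangles, each of prior mass at least $n^{-C}$, on each of which $\Lambda$ varies by at most $1$. For a large constant $K_2=K_2(a,\alpha,\bar v)$, define the non-random set
\[
\Theta_0=\{\theta\text{ good}:\ (1-3a)Q(t_\psi)+n\Delta\le(1+a)\bar R+K_2L\}.
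\]
From each rectangle that meets $\Theta\setminus\Theta_0$, choose a point of $\Theta\setminus\Theta_0$.

We have $\E\prod_{j\in J}\{m_\theta(x_j)/\phi(Z_j)\}^a=\prod_{j\in J}A_\theta(\nu_j)$. By Markov's inequality and a union bound, with probability $1-O(n^{-4})$ the first sum in $\Lambda$ is at most $a^{-1}\sum_{j\in J}\log A_\theta(\nu_j)+C_aL$ at every chosen point. For $j\notin J$ we have $|x_j|\ge L/2$. So, by (\ref{eq:split}), each term of the second sum is at most $-(1-3a)t_\psi^2/2$ when $\theta$ is good. Together with (\ref{eq:affgood}), this shows that the good chosen points satisfy
\[
2\Lambda(\theta)\le-(1-3a)Q(t_\psi)-n\Delta+C_aL\le-(1+a)\bar R-(K_2-C_a)L .
\]
At the other chosen points, (\ref{eq:count}), (\ref{eq:crude}) and (\ref{eq:affbad}) give
\[
\Lambda(\theta)\le-\tfrac14\bar Re^{\ell/2}+C_aL\bar R\le-L\bar R .
\]
Compare these bounds with (\ref{eq:comparator}) on the rectangle containing $\theta_0$. If $K_2$ is large enough, then with probability $1-O(n^{-4})$ the posterior mass of $\Theta\setminus\Theta_0$ is at most $n^{-4}$.

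On $\Theta_0$ the term $n\Delta$ is in fact much smaller than the definition requires. By (\ref{eq:pen}), adding $C\log L$ to $t_\psi^2$ reduces the penalty to at most $n\Delta/2$. The definition of $R$ then gives $R\le(1+o(1))Q(t_\psi)+n\Delta/2$, so that $(1-3a)Q(t_\psi)\ge(1-4a)R-n\Delta/2$. Hence every $\theta\in\Theta_0$ satisfies
\begin{equation}\label{eq:local}
Q(t_\psi)\le(1+Ca)\bar R+C_aL,\qquad n\Delta\le nD:=10a\bar R+2(K_2+1)L .
\end{equation}
Note that $ae^{-\ell}\le D\le C_ae^{-\ell}$.

\step{Step 5: the shrinkage profile.}
We show that every $\theta\in\Theta_0$ satisfies
\begin{equation}\label{eq:envelope}
|b(x)|\le\bar b(x):=\min\Big\{1,\ C\sqrt D\,e^{x^2/8}+\frac{CDe^{x^2/2}}{1+|x|}\Big\}.
\end{equation}
We have $b(x)F(x)=\E[B\sqrt{1-B}\,e^{Bx^2/2}]$. By (\ref{eq:moments}), $F(0)=1+O(\sqrt D)$ and $b(0)=O(\sqrt D)$. Since $b(x)\ge b(0)$, we obtain $|b|\le1$ and $w\le1+o(1)$. This proves (\ref{eq:envelope}) for $|x|>\ell$, where $\bar b=1$. Since $(\log F)'=xb$, we also obtain $F\ge1/2$ on $|x|\le\ell$.

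Now let $|x|\le\ell$. On $\{B\le1/8\}$ we have $|B\sqrt{1-B}\,e^{Bx^2/2}-B|\le CB^2e^{x^2/8}$. By (\ref{eq:moments}), this event contributes at most $C\sqrt De^{x^2/8}$ to $|bF|$. Its complement contributes at most $\tilde m(x)/\phi(x)$, where $\tilde m(x)=\E[\phi_U(x);U>8/7]$.

By (\ref{eq:tailmass}), $\Prb(U>\ell^2)\le CD$. The $t$ distribution satisfies $\Prb(T>u)\le r^\alpha\Prb(T>ru)$ for $u\ge0$ and $r\ge1$. Let $d_1<d_2<d_3$ be the values of $\xi-\eta$ at which $U$ equals $8/7$, $\sqrt\ell$ and $\ell^2$. Because $U(\eta)=1+o(1)$, we have $d_1\ge c$, $d_3\le Cd_1\log\ell$ and $d_3\le5d_2$. Therefore
\[
\Prb(U>8/7)\le\ell D,\qquad\Prb(U>\sqrt\ell)\le CD .
\]
For $x^2\le\ell/4$ this gives $\tilde m/\phi\le\ell De^{\ell/8}\le\sqrt D$. For $\ell/4<x^2\le\ell^2$, split at $U=\sqrt\ell$ and use $\phi_U(x)\le1/|x|$ to obtain
\[
\tilde m(x)\le\ell De^{-\sqrt\ell/8}+CD/|x|\le CD/|x| .
\]
This proves (\ref{eq:envelope}).

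Let $x_0>1$ solve $De^{x_0^2/2}=x_0$. Splitting the integral at $x_0$ gives
\[
\E[(1+Z^2)\bar b(Z)^2]\le CD+CD^2e^{x_0^2/2}/x_0+Cx_0e^{-x_0^2/2}\le CD .
\]
We deduce that, for every scalar $\nu$,
\begin{equation}\label{eq:noise}
\E[Z^2\bar b(\nu+Z)^2]\le CD+o(1)\min(\nu^2,\ell).
\end{equation}
For $\nu^2>\ell/4$ this holds because the left side is at most $1$. For $\nu^2\le\ell/4$, use $Z^2\le2(\nu+Z)^2+2\nu^2$, and apply (\ref{eq:even}) to $x^2\bar b(x)^2$ and to $\bar b(x)^2$. Both functions have $L^2(\phi)$ norm at most $CD^{1/4}$, and $D^{1/4}\ell e^{\ell/8}=o(1)$.

Finally, (\ref{eq:shrink}) and (\ref{eq:crude}) give, for every $\theta\in\Theta$,
\[
x^2w(x)\le2\alpha\log(1/\psi)+C\log L+4\log(1+|x|).
\]
Multiply this by $w(x)\le w(0)$ when $|x|\le L$, and divide it by $|x|$ when $|x|>L$. We find
\begin{equation}\label{eq:bias}
\sup_x x^2w(x)^2\le CL\ \text{ on }\Theta,\qquad
\sup_x x^2w(x)^2\le(1+o(1))t_\psi^2\ \text{ on }\Theta_0 .
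\end{equation}

\step{Step 6: the risk.}
By (\ref{eq:loss}) and Jensen's inequality, $\sigma^2\Reg$ is at most the expected posterior average of
\[
S(\theta)=\sum_j\{Z_j-x_jw_\theta(x_j)\}^2 .
\]
By (\ref{eq:bias}), $S(\theta)\le2\|Z\|^2+CnL$ on all of $\Theta$. The set $\Theta\setminus\Theta_0$ and the exceptional events of Steps 3 and 4 therefore contribute $O(1)$.

For $\theta\in\Theta_0$, each term of $S(\theta)$ satisfies
\[
(bZ_j-w\nu_j)^2\le(1+\gamma)w^2\nu_j^2+2\gamma^{-1}\bar b(x_j)^2Z_j^2 .
\]
If $|\nu_j|\le t_\psi$, use $w\le1+o(1)$. Otherwise (\ref{eq:bias}) gives $w|\nu_j|\le(1+o(1))(t_\psi+|Z_j|)$. In both cases
\[
w^2\nu_j^2\le(1+2\gamma)\min(\nu_j^2,t_\psi^2)+C\gamma^{-1}Z_j^2\,1\{\nu_j^2>\ell/2\}.
\]
The random terms in these bounds do not depend on $\theta$. By (\ref{eq:count}), (\ref{eq:local}) and (\ref{eq:noise}), and since $a=\gamma^2$,
\[
\E\sup_{\Theta_0}S\le(1+C\gamma)\sup_{\Theta_0}Q(t_\psi)+C\gamma^{-1}nD+o(\bar R)\le(1+C\gamma)R+C_aL .
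\]
Replacing $\gamma$ by $\gamma/C$ completes the proof. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:exact}}. Let $\|\mu\|_0\le s$, and take $t^2=2c_\alpha\log(n/s)$, or $t^2=2\log(n/s)$ if $v=0$. Then $R\le st^2+(1+v^4)s$, which is eventually below $n/(\log n)^K$ for every $K$. Also $\log n=o(s\log(n/s))$. Theorem~\ref{thm:oracle}, with $\gamma$ arbitrarily small, gives the upper bound. The lower bound is (\ref{eq:minimax}) when $\alpha\le4$ or $v=0$, and part 2 of Theorem~\ref{thm:lower} otherwise. \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:lower}}. Here constants depend only on $v$ and $\mathcal G$. Let $\rho=\sigma^2\Reg$, and let $\rho_j$ be the $j$th term of (\ref{eq:loss}).

\step{Step 1: small regret forces nearly equal local scales.}
Suppose $\mu_j=0$. Then $x_j\sim N(0,1)$ and $\rho_j=\E[x_j^2(1-w_j)^2]$. For any normal scale mixture prior, $\partial w_j/\partial x_j=-x_j\Var(W_j\mid y)$. Since $W_j$ is bounded, Gaussian integration by parts gives
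\[
\E[x_j^4\Var(W_j\mid y)]=\E[x_j(1-w_j)(x_j^3-3x_j)]\le\sqrt{6\rho_j}.
\]
Adding the squared bias $(1-w_j)^2$, and using $\rho_j\le\sigma^4$, we obtain
\begin{equation}\label{eq:rigid}
\E\Big[1\{1\le|x_j|\le2\}\,\E[(W_j-1)^2\mid y]\Big]\le C\sqrt{\rho_j}.
\end{equation}

Let $\xi_0=\frac12\log v$, the point at which $W=1$, and let $I=[\xi_0-1,\xi_0+1]$. For $\delta\le1/5$, call $G$ {\em $\delta$-concentrated} if $G([\xi_0-\delta,\xi_0+\delta])\ge0.99\,G(I)>0$. For $1\le|x|\le2$, the likelihood $\phi_U(x)$ varies by a bounded factor over $\xi\in I$. So if $G$ is not $\delta$-concentrated, the event $|\xi-\xi_0|>\delta$ has posterior probability at least $c$, and $\E_G[(W-1)^2\mid x]\ge c\delta^2$.

With probability tending to one, at least $n/4$ coordinates have $\mu_j=0$ and $1\le|x_j|\le2$. Summing (\ref{eq:rigid}), and using $\sum_j\sqrt{\rho_j}\le\sqrt{n\rho}$, we find that the posterior $\Pi(\cdot\mid y)$ satisfies
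\begin{equation}\label{eq:conc}
\E\,\Pi(G\text{ is not $\delta$-concentrated}\mid y)\le o(1)+C\delta^{-2}\sqrt{\rho/n}.
\end{equation}

\step{Step 2: tails of concentrated laws.}
Let $G$ be $\delta$-concentrated. Point masses satisfy the bounds below trivially, so assume that $G$ has a density. Let $g_k$ be the mass of the interval $\xi_0+2k\delta+[-\delta,\delta]$. Then $g_{\pm1}$ and $g_{\pm2}$ are at most $g_0/99$. If $G$ is log-concave, so is the sequence $(g_k)$, and hence $g_k\le99^{-|k|}$.

Suppose instead that $G$ belongs to the location-scale family of a bounded unimodal density, with scale $\psi$. Since $g_{\pm1}<g_0$, its mode is within $3\delta$ of $\xi_0$. By the bound on $g_{\pm2}$, its density is at most $1/99$ of its supremum outside $[\xi_0-5\delta,\xi_0+5\delta]$. But the density exceeds half its supremum on an interval of length $c\psi$, so $\psi\le C\delta$. In all cases we conclude that
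\begin{equation}\label{eq:Gtail}
G(|\xi-\xi_0|>u)\le
\begin{cases}Ce^{-c_1u/\delta}&\text{in part 1,}\\ C(\delta/u)^\alpha&\text{in part 2,}\end{cases}
\end{equation}
for some $c_1>0$. We now give $s$ coordinates of $\mu/\sigma$ a common value $\nu$, and set the others to zero.

\step{Step 3: part 1.}
Take $\delta=(s/n)^{1/5}$ and $\nu^2=c_1/(4\delta)$. We may assume $\rho\le c_2s/\delta=c_2n\delta^4$ for a small constant $c_2$, since otherwise there is nothing to prove. Then (\ref{eq:conc}) is at most $1/10$. So with probability at least $4/5$, the $\delta$-concentrated laws have posterior mass at least $1/2$.

Let $G$ be such a law, and let $x^2\le c_1/(2\delta)$. By (\ref{eq:Gtail}), half the mass of $G$ lies within $C\delta$ of $\xi_0$, so $F(x)\ge c$. For $\xi>\xi_0$ we have $W\ge e^{-2(\xi-\xi_0)}$, and hence $\phi_U(x)/\phi(x)\le e^{x^2(\xi-\xi_0)}$. By (\ref{eq:Gtail}) again, the posterior probability that $\xi>\xi_0+1/10$ is at most $Ce^{-c/\delta}$. Thus $\E_G[W\mid x]\ge3/4$ for large $n$.

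Since $\nu\to\infty$, each signal coordinate therefore has $w_j\ge3/8$ and $x_jw_j-Z_j\ge\nu/4$ with probability at least $1/2$. By (\ref{eq:loss}), $\rho\ge s\nu^2/32$, which is a constant multiple of $s/\delta$.

\step{Step 4: part 2.}
Put $\ell=\log(n/s)$ and $\delta=\ell\,(s/n)^{1/4}$. Fix $\varepsilon\in(0,1)$ and take $\nu^2=(1-\varepsilon)\alpha\ell/2$. We may assume $\rho\le\alpha s\ell$. Then (\ref{eq:conc}) tends to zero.

If $G$ is $\delta$-concentrated, the set $\{|\xi-\xi_0|>\ell^{-2}\}$ has mass at most $e^{-(\alpha/4-o(1))\ell}$, and the likelihood $\phi_U(x_j)$ is bounded there. Off this set $W=1+O(\ell^{-2})$, and at a signal coordinate the likelihood is $e^{-(1-\varepsilon+o_P(1))\alpha\ell/4}$. So the set has vanishing posterior probability, uniformly in such $G$. Hence $w_j\to1$ in probability, uniformly over the signal coordinates. By (\ref{eq:loss}), $\rho\ge(1-o(1))s\nu^2$. Letting $\varepsilon\to0$ completes the proof. \hfill$\Box$

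\bigskip
\noindent{\em The exponent $1/5$ is exact}. Take $\xi=\xi_0+\psi T$, where $T$ has the hyperbolic secant law and $\psi=(s/n)^{1/5}$. Then $|\E B|+\E B^2\le C\psi^2$ and $\Prb(B>1/8)\le Ce^{-c/\psi}$. The splitting argument for (\ref{eq:envelope}) gives $|b(x)|\le C\psi^2e^{x^2/8}$ for $|x|\le\log(1/\psi)$. Each coordinate with $\mu_j=0$ therefore contributes $O(\psi^4)$ to (\ref{eq:loss}). Also $m(x)\ge(2+|x|)^{-C/\psi}$, so (\ref{eq:shrink}) gives $\sup_xx^2w(x)^2\le C\psi^{-1}\log(1/\psi)$. The worst-case regret of this log-concave prior, tuned to $s$ and $v$, is thus $O(s(n/s)^{1/5}\log(n/s))$.

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:design}}. By the data-processing inequality, it suffices to bound the divergence from $N(\mu,vI_n)$ to the prior on $\beta$. Let $\xi_0=\frac12\log v$ and $\psi_0=(s/n)^{c_\alpha/\alpha}$. The set
\[
\Theta_1=\{\theta:\ |\log\tau-\xi_0|\le1/n,\ \psi_0/2\le\psi\le\psi_0\}
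\]
has prior mass at least $n^{-C}$. Let $\pi_\theta$ be the density of $\beta_j$ given $\theta$. By Jensen's inequality, the divergence is at most
\[
C\log n+\sup_{\theta\in\Theta_1}\sum_j\KL(N(\mu_j,v)\,\|\,\pi_\theta).
\]

Suppose $\mu_j=0$. Restrict the mixture to $|\psi T|\le1/10$, at a cost of at most $C\psi^\alpha$. Let $V,V'$ be independent copies of $e^{2\xi}/v-1$ under this restriction. The $\chi^2$ divergence of the restricted mixture relative to $N(0,v)$ is
\[
\E(1-VV')^{-1/2}-1\le C\{(\E V)^2+(\E V^2)^2\}.
\]
We need the same bound for the Kullback--Leibler divergence in the opposite direction. Let $F_1(z)=\E\phi_{1+V}(z)/\phi(z)$ be the density ratio in standard units. For large $n$ we have $-1/5\le V\le1/4$. Hence $F_1(z)\ge ce^{-z^2/8}$, and Taylor expansion gives
\[
|F_1(z)-1|\le C(|\E V|+\E V^2)(1+z^4)e^{z^2/10}.
\]
Since $-\log F_1\le(1-F_1)+(F_1-1)^2/F_1$ and $\E F_1(Z)=1$, we obtain
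\[
-\E\log F_1(Z)\le C(|\E V|+\E V^2)^2 .
\]
By the symmetry of $T$, $|\E V|+\E V^2\le C(\E\min(\psi^2T^2,1)+1/n)$. The last expectation is $O(\psi^2)$ if $\alpha>2$, and at most $\E|\psi T|^{\alpha/2}=O(\psi^{\alpha/2})$ otherwise. So this coordinate contributes at most $C(\psi^\alpha+\psi^4+n^{-2})\le Cs/n$.

For the remaining coordinates, integrate over a unit interval of $\xi$ starting at $\log(1+|\beta|)$. This gives
\[
\pi_\theta(\beta)\ge c\,\psi^\alpha(1+|\beta|)^{-1}\{\log(e+|\beta|)\}^{-\alpha-1}.
\]
By concavity, each such coordinate contributes at most
\[
c_\alpha\log(n/s)+\log(1+|\mu_j|)+(\alpha+1)\log\log(e+|\mu_j|)+C .
\]
Summing proves that $\KL(P\|M)\le H$.

In the linear model, let $P_r$ and $M_r$ be the two marginal laws at signal-to-noise ratio $r$. The mismatched estimation identity of \citet{Verdu10} states that
\[
\frac{d}{dr}\KL(P_r\|M_r)=\tfrac12\E\|\hat f_r-f_r^*\|^2 .
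\]
For $r>0$ it needs no moments of the log-$t$ prior here. Indeed $P_r$ is normal, and the logarithm of a Gaussian convolution and its derivatives grow at most polynomially, which justifies differentiating and integrating by parts. Since $0\le\KL(P_r\|M_r)\le H$ for every $r$, integration over $r$ completes the proof. \hfill$\Box$

\end{document}
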